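# Asynchronous Viscosity Schemes with Unbounded Delays for Split Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of He and Du for a solvable split variational inequality with inverse strongly monotone operators and with fixed point constraints given by demiclosed quasi-nonexpansive mappings. The lines of the scheme, including those of the $W$-mapping, may be evaluated in any fair order from outdated values. Delays may be unbounded, and the step sizes are not reduced. We assume that each reply from the second space is combined with the point that produced it, and that each mapping of the infinite family is strongly quasi-nonexpansive or receives matched inputs. The iterates then converge strongly to the viscosity solution if the viscosity parameters and one explicit scalar recursion tend to zero. These two conditions are necessary for convergence for all data, and without delays they are the classical ones. If the product of the $W$-weights is zero, a rule that needs no knowledge of the delays enforces both. We also treat replies that are combined with the current point. Every constant delay is then harmless, whereas convergence for all bounded delays and all strongly quasi-nonexpansive data holds if and only if the linear operator is a multiple of an isometry.

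## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $K\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We write $I$ for the identity, $P_C$ for the metric projection onto $C$, and $F(R)$ for the fixed point set of a mapping $R$. For $T:C\to H_1$, put
$$\mathrm{VI}(C,T)=\{p\in C:\langle Tp,v-p\rangle\ge 0\ \text{ for all } v\in C\}.\tag{1.1}$$
Given a second operator $S:K\to H_2$, the split variational inequality problem of Censor, Gibali, and Reich [1] asks for $p\in \mathrm{VI}(C,T)$ with $Ap\in\mathrm{VI}(K,S)$. Adding fixed point constraints for mappings $T_k:C\to C$ $(k\ge1)$ and $U:K\to K$ leads to the set
$$\Omega=\Big\{p\in \mathrm{VI}(C,T)\cap\bigcap_{k\ge1}F(T_k):\ Ap\in \mathrm{VI}(K,S)\cap F(U)\Big\}.\tag{1.2}$$

In 2012, He and Du [2] applied the viscosity method [3, 4] to this problem. With a contraction $f:C\to C$ and the $W$-mappings $W_n$ generated by the $T_k$ and weights $\lambda_k$, their scheme is
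$$\begin{aligned}
y_n&=P_C(I-\beta_nT)x_n,\qquad l_n=P_K(I-\beta_nS)P_KAy_n,\\
h_n&=P_C\big(y_n+rA^*(Ul_n-Ay_n)\big),\\
z_n&=(1-\theta)x_n+\theta W_nh_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n.
\end{aligned}\tag{1.3}$$
We have inserted $P_K$ in front of $Ay_n$ because $S$ is defined only on $K$. This changes nothing when $Ay_n\in K$.

Suppose that $T$ and $S$ are $u$-inverse strongly monotone, the $T_k$ and $U$ are nonexpansive, $\Omega\neq\emptyset$, $0<r<1/\|A\|^2$, $0<\theta<1$, and $0<\lambda_k\le\xi<1$. By [2, Theorem 3.5], $\{x_n\}$ converges strongly to the point $q=P_\Omega f(q)$ if

- $(C_1)$ $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- $(C_2)$ $\beta_n\in[a,b]\subset(0,2u)$ and $\beta_{n+1}-\beta_n\to0$.

Viscosity theorems are now available for quasi-nonexpansive mappings [5], for their split problems [6], and for sequences of such mappings [7]. Sulaver [8] treats $W$-mappings with arbitrary weights in $(0,1)$ and without conditions on the variation of the parameters. Split problems with pseudomonotone operators are considered in [9].

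All these methods are synchronous: each line waits for the preceding one. In (1.3), round $n$ waits for a reply from the second space and then for $n$ successive evaluations of the $T_k$. If outdated values are used instead, $(C_1)$ is no longer the right condition.

**Example 1.1.** On the real line let $T=S=0$, $A=U=T_k=I$, $f=0$, $\theta=1$, and $\alpha_n=1/(n+2)$. Then $q=0$. If $y_n$ is computed from $x_{\lfloor n/2\rfloor}$, then $x_{n+1}=(1-\alpha_n)x_{\lfloor n/2\rfloor}$. Starting from $x_0=1$, we get $x_n\ge\prod_{i\ge1}(1-2^{-i})>0$ for all $n$.

Asynchronous iterations go back to Chazan and Miranker [10]. The classical theory of unbounded delays applies mainly to contractions in a maximum norm [11]. Paracontractions are treated in [12], and convex minimization with delay-independent step sizes in [13], both in finite dimensions. We take from these two papers the principle of averaging outdated points instead of adding outdated corrections.

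For nonexpansive problems in Hilbert spaces, the methods of [14–16] converge weakly, with step sizes that depend on the delays. The methods of [17, 18] avoid this dependence, and [17] has a strongly convergent version. They require bounded delays and finitely many operators.

In this paper we remove synchronization from the theorem of He and Du while keeping its step sizes and its limit.

- Theorem 3.3 gives a necessary and sufficient condition for strong convergence for all data, under any fair schedule that satisfies two matching conditions.
- Corollary 3.5 enforces this condition without knowledge of the delays when $\prod_k\lambda_k=0$. Corollary 3.6 reduces it to $\sum_n\alpha_n/(1+d_n)=\infty$ for regularly growing delays $d_n$ and $\alpha_n$ decreasing to zero.
- Example 3.7 and Theorem 3.8 show that neither matching condition can be dropped. Theorem 3.8 also determines the operators $A$ that tolerate unmatched replies with bounded delays when $U$ is strongly quasi-nonexpansive.

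## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

An operator $T:C\to H$ is *$u$-inverse strongly monotone*, where $u>0$, if $\langle Tx-Ty,x-y\rangle\ge u\|Tx-Ty\|^2$ for all $x,y\in C$. For $R:C\to C$ with $F(R)\ne\emptyset$, consider the inequality
$$\|Rx-p\|^2\le\|x-p\|^2-\nu\|x-Rx\|^2,\qquad x\in C,\ p\in F(R).\tag{2.1}$$
We call $R$

1. *quasi-nonexpansive* if (2.1) holds with $\nu=0$;
2. *strongly quasi-nonexpansive* if (2.1) holds with some $\nu>0$;
3. *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Rx_n\to0$ imply $x\in F(R)$.

We shall use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$
If $R$ is quasi-nonexpansive and demiclosed, then $(I+R)/2$ is demiclosed, has the same fixed points, and satisfies (2.1) with $\nu=1$, by (2.2).

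Given $T_k:C\to C$ and $\lambda_k\in(0,1)$, the $W$-mappings of [19] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{2.3}$$
We put $W_0=W_1$.

**Lemma 2.1** (see [20]).

1. *For $x\in H$ and $p\in C$, one has $\langle x-P_Cx,p-P_Cx\rangle\le0$ and $\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2$.*
2. *The fixed point set of a quasi-nonexpansive self-mapping of $C$ is closed and convex.*
3. *Every nonexpansive self-mapping of $C$ is demiclosed.*
4. *If $T$ is $u$-inverse strongly monotone and $0<\beta\le2u$, then $P_C(I-\beta T)$ is nonexpansive, with fixed point set $\mathrm{VI}(C,T)$.*

The next lemma is also standard.

**Lemma 2.2.** *Let $T:C\to H$ be $u$-inverse strongly monotone, let $0<a\le b<2u$, and put $c=1-b/(2u)$.*

1. *If $p\in\mathrm{VI}(C,T)$, $x\in C$, $\beta\in[a,b]$, and $y=P_C(x-\beta Tx)$, then $\|y-p\|^2\le\|x-p\|^2-c\|x-y\|^2$.*
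2. *If $x_n\in C$, $x_n\rightharpoonup x$, $\beta_n\in[a,b]$, and $x_n-P_C(x_n-\beta_nTx_n)\to0$, then $x\in\mathrm{VI}(C,T)$.*

*Proof.* Lemma 2.1(1) and $\langle Tp,y-p\rangle\ge0$ give
$$\begin{aligned}\langle x-y,y-p\rangle&\ge\beta\langle Tx-Tp,y-p\rangle\\&\ge\beta\big(u\|Tx-Tp\|^2-\|Tx-Tp\|\,\|x-y\|\big)\ge-\frac{\beta}{4u}\|x-y\|^2.\end{aligned}$$
Expanding $\|(x-y)+(y-p)\|^2$ proves (1).

For (2), pass to a subsequence with $\beta_n\to\beta$. Since $\{Tx_n\}$ is bounded, $x_n-P_C(x_n-\beta Tx_n)\to0$. Now apply Lemma 2.1(3) and (4). $\square$

**Lemma 2.3.** *Let $\alpha_n\in(0,1)$, and let $\mu_{nj}\ge0$ with $\sum_{j=0}^n\mu_{nj}=1$. Define*
$$s_0=1,\qquad s_{n+1}=(1-\alpha_n)\sum_{j=0}^n\mu_{nj}s_j.\tag{2.4}$$

1. *If $s_n\to0$ and a real sequence satisfies $a_{n+1}\le(1-\alpha_n)\sum_j\mu_{nj}a_j+\alpha_n\gamma$ for all $n\ge n_0$, then $\limsup_n a_n\le\gamma$.*
2. *Suppose that $\mu_{nn}\ge\eta>0$ for all $n$ and that $\mu_{nj}=0$ for $j<n-d$, where $d$ is fixed. If $\sum_n\alpha_n=\infty$, then $s_n\to0$.*

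*Proof.* (1) All $s_j$ are positive, so there is $M\ge0$ with $a_j-\gamma\le Ms_j$ for $j\le n_0$. By induction this inequality holds for every $j$.

(2) For $n\ge d$ put $m_n=\max\{s_{n-d},\dots,s_n\}$. This sequence is nonincreasing. Moreover, $s_{n+1}\le(1-\alpha_n)m_n$, and $s_{j+1}\le\eta s_j+(1-\eta)m_n$ for $j\ge n$. Hence $s_{n+1+i}\le(1-\eta^i\alpha_n)m_n$ for $i\ge0$, which gives
$$m_{n+d+1}\le(1-\eta^d\alpha_n)m_n.$$
The series $\sum\alpha_n$ diverges along some residue class modulo $d+1$, so $m_n\to0$. $\square$

## 3. Main Results

The following hypotheses are in force throughout this section.

**(H)** The operators $T:C\to H_1$ and $S:K\to H_2$ are $u$-inverse strongly monotone. The mappings $T_k:C\to C$ and $U:K\to K$ are quasi-nonexpansive and demiclosed. The mapping $f:C\to C$ is a contraction with constant $\alpha<1$, and $\Omega\ne\emptyset$. The parameters satisfy
$$r>0,\quad \rho:=r\|A\|^2<1,\quad \theta\in(0,1],\quad \lambda_k,\alpha_n\in(0,1),\quad 0<a\le b<2u,$$
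and all step sizes $\beta$, $\beta_n$ lie in $[a,b]$.

We put $c=1-b/(2u)$. We denote by $\nu_k$ and $\nu$ constants for which $T_k$ and $U$ satisfy (2.1), chosen positive whenever possible.

Without their iteration indices, (1.3) and (2.3) form the following list of assignments:
$$\begin{aligned}
y&\leftarrow P_C(I-\beta T)x,\\
l&\leftarrow P_K(I-\beta S)P_KAy,\\
h&\leftarrow P_C\big(y+rA^*(Ul-Ay)\big),\\
w_k&\leftarrow\lambda_kT_kw_{k+1}+(1-\lambda_k)h\qquad(k\ge1),\\
z&\leftarrow(1-\theta)x+\theta w_1,\\
x&\leftarrow\alpha_nf(x)+(1-\alpha_n)z.
\end{aligned}\tag{3.1}$$

**Definition 3.1.** A *schedule* is a sequence of *events* $t=0,1,2,\dots$, each having one of the *types* $x,y,l,h,z,w_1,w_2,\dots$. Event $0$ has type $x$ and an arbitrary value $x_0\in C$.

An event $t\ge1$ obtains its value by evaluating the line of (3.1) for its type. For each variable on the right side, it uses the value of one earlier event of that type, called its *source* for that variable. As an exception, the $w_{k+1}$-source of an event of type $w_k$ may have type $h$. Such an event is called *truncated*. The number $\beta\in[a,b]$ may change from event to event.

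A schedule is *fair* if

- there are infinitely many events of type $x$;
- each event is a source of only finitely many events;
- for each $k$, only finitely many events of type $w_k$ are truncated.

An event of type $h$ is *matched* if it has the same $y$-source as its $l$-source. An event of type $w_k$ is *matched* if it has the same $h$-source as its $w_{k+1}$-source or, when it is truncated, if its two sources coincide.

Fairness imposes no bound on the age of a source or on the gaps between evaluations of a line. Values may also be used out of order.

Let $x_0,x_1,\dots$ be the values of the successive events of type $x$. Thus
$$x_{n+1}=\alpha_nf(x_{\sigma(n)})+(1-\alpha_n)z_n,\tag{3.2}$$
where $\sigma(n)\le n$ and $z_n$ is the value of the $z$-source. We often use one symbol for an event and its value.

To measure the delays, we give events weighted *parents*, which may coincide.

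| Type | Parents and weights |
|---|---|
| $z$ | the $x$-source, $1-\theta$; the $w_1$-source, $\theta$ |
| $w_k$ | the $h$-source, $1-\lambda_k$; the $w_{k+1}$-source, $\lambda_k$ |
| $h$ | the $y$-source, $1-\rho$; the $y$-source of the $l$-source, $\rho$ |
| $y$ | the $x$-source, $1$ |

Start a random walk at $z_n$ and move to parents with these probabilities until an event of type $x$ is reached. Let $\mu_{nj}$ be the probability that the walk stops at $x_j$, and define $s_n$ by (2.4). The walk is only a bookkeeping device. The numbers $s_n$ depend on the schedule and on $\theta,\rho,\lambda_k,\alpha_n$, and on nothing else.

We first estimate the individual lines.

**Lemma 3.2.** *Let $p\in\Omega$. For $w,h\in C$,*
$$\begin{aligned}\|\lambda_kT_kw+(1-\lambda_k)h-p\|^2\le{}&\lambda_k\|w-p\|^2+(1-\lambda_k)\|h-p\|^2\\&-\lambda_k\nu_k\|w-T_kw\|^2-\lambda_k(1-\lambda_k)\|T_kw-h\|^2.\end{aligned}\tag{3.3}$$
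*For $y'\in C$, $e=P_KAy'$, and $l=P_K(e-\beta Se)$,*
$$\|Ul-Ap\|^2\le\|Ay'-Ap\|^2-\|Ay'-e\|^2-c\|e-l\|^2-\nu\|l-Ul\|^2.\tag{3.4}$$
*For $y\in C$, $v\in H_2$, and $h=P_C(y+rA^*(v-Ay))$,*
$$\|h-p\|^2\le\|y-p\|^2+r\|v-Ap\|^2-r\|Ay-Ap\|^2-r(1-\rho)\|v-Ay\|^2.\tag{3.5}$$

*Proof.* Inequality (3.3) follows from (2.2) and (2.1). For (3.4), apply (2.1), Lemma 2.2(1), and Lemma 2.1(1) in turn. Finally,
$$\|h-p\|^2\le\|y-p\|^2+2r\langle Ay-Ap,v-Ay\rangle+r\rho\|v-Ay\|^2,$$
and $2\langle Ay-Ap,v-Ay\rangle=\|v-Ap\|^2-\|Ay-Ap\|^2-\|v-Ay\|^2$. This gives (3.5). $\square$

**Theorem 3.3.** *Assume (H), and let $\{x_n\}$ be generated by (3.1) under a fair schedule. Suppose that*

- $(M_1)$ *for each $k$, either all events of type $w_k$ are matched or $T_k$ is strongly quasi-nonexpansive;*
- $(M_2)$ *either all events of type $h$ are matched, or $A^*A$ is a multiple of $I$ and $U$ is strongly quasi-nonexpansive.*

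*Consider the condition*

- $(C)$ $\alpha_n\to0$ *and* $s_n\to0$.

*Then:*

(a) *the mapping $P_\Omega f$ has exactly one fixed point $q$;*

(b) *if $(C)$ holds, then $x_n\to q$;*

(c) *conversely, fix $H_1\ne\{0\}$, $H_2$, $A$, the parameters, and the schedule. If $x_n\to q$ for every choice of the remaining data satisfying (H), $(M_1)$, and $(M_2)$, then $(C)$ holds.*

*Proof.* We proceed in six steps.

*Step 1. Proof of (a).*

By Lemma 2.1, $\Omega$ is closed and convex. Hence $P_\Omega f$ is a contraction of $C$ into $\Omega$ and has a unique fixed point $q$. It satisfies
$$\langle f(q)-q,p-q\rangle\le0\qquad(p\in\Omega).\tag{3.6}$$

*Step 2. The values in $H_1$ are bounded.*

Call the squared distance from a value in $H_1$ to $q$ its *energy*. For an event $t$ of type $y$, $h$, $w_k$, or $z$, define the *defect* $\delta(t)$ as the weighted mean of the energies of its parents minus its own energy. In terms of the values that the event reads and produces, we claim that
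$$\begin{aligned}
\text{type } y:\quad&\delta\ge c\|x-y\|^2,\\
\text{type } z:\quad&\delta=\theta(1-\theta)\|x-w_1\|^2,\\
\text{type } w_k:\quad&\delta\ge\lambda_k\nu_k\|w_{k+1}-T_kw_{k+1}\|^2+\lambda_k(1-\lambda_k)\|T_kw_{k+1}-h\|^2,\\
\text{type } h:\quad&\delta\ge r\big[(1-\rho)\|Ul-Ay\|^2+\|Ay'-e\|^2+c\|e-l\|^2+\nu\|l-Ul\|^2\big].
\end{aligned}\tag{3.7}$$
In the last line, $y'$ is the $y$-source of $l$, and $e=P_KAy'$.

The first three lines follow from Lemma 2.2(1), (2.2), and (3.3). By $(M_2)$, either $y'=y$ or $A^*A=\|A\|^2I$. In both cases,
$$r\|Ay'-Aq\|^2-r\|Ay-Aq\|^2=\rho\|y'-q\|^2-\rho\|y-q\|^2.$$
The last line of (3.7) therefore follows from (3.5) with $v=Ul$ and from (3.4).

Thus all defects are nonnegative. Together with (3.2), induction on the events shows that every value in $H_1$ lies within distance
$$\max\Big\{\|x_0-q\|,\ \frac{\|f(q)-q\|}{1-\alpha}\Big\}$$
of $q$.

*Step 3. Two properties of the schedule.*

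Put $a_n=\|x_n-q\|^2$. Let $\pi_n(t)$ be the probability that the walk started at $z_n$ visits $t$. The walk moves to strictly earlier events, so it has finitely many possible paths. Taking expectations of the telescoping energy differences gives
$$\|z_n-q\|^2=\sum_{j=0}^n\mu_{nj}a_j-D_n,\qquad D_n=\sum_t\pi_n(t)\delta(t)\ge0,\tag{3.8}$$
where $t$ runs over the events of types $y,h,w_k,z$.

Next, each event is a source of finitely many events. Induction on $m$ therefore gives the following fact.

**(F)** For a fixed event $t$ and a fixed $m$, there are only finitely many $n$ for which $t$ can be reached from $x_{n+1}$ by passing to a source at most $m$ times.

In particular, $\sigma(n)\to\infty$.

*Step 4. If $D_n\to0$ and $z_n\rightharpoonup p$ along a subsequence, then $p\in\Omega$.*

All limits in this step are taken along that subsequence, and we suppress the index $n$. Let $w^{(1)}$ be the $w_1$-source of $z_n$. Let $w^{(k+1)}$ and $h^{(k)}$ be the $w_{k+1}$-source and the $h$-source of $w^{(k)}$. By (F) and fairness, for each fixed $k$ and all large $n$, the events $w^{(1)},\dots,w^{(k)}$ exist and are not truncated.

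The walk visits $w^{(k)}$ with probability at least $\theta\lambda_1\cdots\lambda_{k-1}$, a bound independent of $n$. Hence the defects of $z_n$ and of each $w^{(k)}$ tend to zero. By (3.7),
$$z_n-w^{(1)}\to0,\qquad T_kw^{(k+1)}-h^{(k)}\to0,\qquad w^{(k)}-h^{(k)}\to0\qquad(k\ge1).\tag{3.9}$$
We also have
$$w^{(k+1)}-T_kw^{(k+1)}\to0.\tag{3.10}$$
If $\nu_k>0$, this follows from (3.7). Otherwise $(M_1)$ gives $h^{(k)}=h^{(k+1)}$, and it follows from (3.9) for $k$ and $k+1$.

By (3.9) and (3.10), $w^{(k+1)}-w^{(k)}\to0$. So $w^{(k)}\rightharpoonup p$ for every $k$, and demiclosedness gives $p\in F(T_k)$.

Now let $h=h^{(1)}$, so that $h\rightharpoonup p$. Let $y$ and $l$ be its sources, let $y'$ and $e$ be as in (3.7), and let $x$ be the source of $y$. The walk visits each of $h$ and $y$ with probability at least $\theta(1-\lambda_1)(1-\rho)$. Therefore
$$x-y\to0,\qquad Ul-Ay\to0,\qquad Ay'-e\to0,\qquad e-l\to0.$$
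Since $\|h-y\|\le r\|A\|\,\|Ul-Ay\|$, both $y$ and $x$ converge weakly to $p$. Lemma 2.2(2) gives $p\in\mathrm{VI}(C,T)$.

Finally, $l-Ul\to0$. This follows from the last display if $y'=y$, and from (3.7) if $\nu>0$. Hence $l$ and $e$ converge weakly to $Ap$. Demiclosedness of $U$ and Lemma 2.2(2) give $Ap\in F(U)\cap\mathrm{VI}(K,S)$. Thus $p\in\Omega$.

*Step 5. Proof of (b).*

The sequence $\gamma_n=\langle f(q)-q,z_n-q\rangle$ is bounded. We claim that for each $\varepsilon>0$ there is $L>0$ such that
$$2\gamma_n\le\varepsilon+LD_n\qquad\text{for all large } n.\tag{3.11}$$
If not, there are $n_i\to\infty$ with $2\gamma_{n_i}>\varepsilon+iD_{n_i}$. Then $D_{n_i}\to0$. By Step 4, a weak cluster point $p$ of $\{z_{n_i}\}$ lies in $\Omega$. It satisfies $2\langle f(q)-q,p-q\rangle\ge\varepsilon$, contrary to (3.6).

Expand the square in (3.2) and use
$$2\langle f(x_{\sigma(n)})-f(q),z_n-q\rangle\le\alpha^2a_{\sigma(n)}+\|z_n-q\|^2.$$
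This gives
$$a_{n+1}\le(1-\alpha_n)\|z_n-q\|^2+\alpha_n\Big[\alpha^2a_{\sigma(n)}+2(1-\alpha_n)\gamma_n+\alpha_n\|f(x_{\sigma(n)})-q\|^2\Big].\tag{3.12}$$
Let $\bar a=\limsup_na_n$, which is finite by Step 2. Insert (3.8) and (3.11) into (3.12). The resulting coefficient of $D_n$ is $-(1-\alpha_n)(1-L\alpha_n)$, which is negative for large $n$. Since $\sigma(n)\to\infty$ and $\alpha_n\to0$, we obtain, for large $n$,
$$a_{n+1}\le(1-\alpha_n)\sum_{j=0}^n\mu_{nj}a_j+\alpha_n(\alpha^2\bar a+2\varepsilon).$$
Lemma 2.3(1) gives $\bar a\le\alpha^2\bar a+2\varepsilon$. As $\varepsilon$ is arbitrary, $\bar a=0$.

*Step 6. Proof of (c).*

We adapt Halpern's necessity argument [3]. Take $C=H_1$, $K=H_2$, $T=S=0$, $U=I$, and $x_0\neq0$. By $(M_2)$, each event of type $h$ has the value $(1-\rho)y+\rho y'$. The mappings $I$ and $0$ are strongly quasi-nonexpansive, so both choices below are admissible.

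If $f=0$ and all $T_k=I$, then $q=0$ and $x_n=s_nx_0$. Hence $s_n\to0$.

If $f\equiv x_0$, $T_1=0$, and $T_k=I$ for $k\ge2$, then again $q=0$. All values in $H_1$ are nonnegative multiples of $x_0$, so $\|x_{n+1}\|\ge\alpha_n\|x_0\|$. Hence $\alpha_n\to0$. $\square$

The case without delays contains [2, Theorem 3.5].

**Corollary 3.4.** *Under (H) and $(C_1)$, the sequence (1.3) converges strongly to $q$.*

*Proof.* In round $n\ge1$, evaluate $y,l,h,w_n,\dots,w_1,z,x$ in this order from the latest values, with $w_n$ truncated. Round $0$ has the same form as round $1$. This schedule is fair, all its events of types $h$ and $w_k$ are matched, and $\mu_{nn}=1$. Hence $s_n=\prod_{j<n}(1-\alpha_j)$, and $(C)$ is equivalent to $(C_1)$. $\square$

In practice the delays are not known in advance. Condition $(C)$ can still be enforced by attaching one real number, a *tag*, to every value, in the spirit of logical clocks [21].

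Give $x_0$ the tag $1$. An event of type $l$ passes on the tag of its source. An event of type $y$, $h$, $w_k$, or $z$ receives the weighted mean of the tags of its parents. If $z_n$ has the tag $\hat s_n$, choose
$$\alpha_n=\frac{\hat s_n}{1+\hat s_n},\tag{3.13}$$
and give $x_{n+1}$ the tag $\alpha_n$. Without delays this rule gives $\alpha_n=1/(n+2)$.

**Corollary 3.5.** *Assume (H) and $\prod_k\lambda_k=0$, and choose $\alpha_n$ by (3.13). Then $x_n\to q$ under every fair schedule satisfying $(M_1)$ and $(M_2)$.*

*Proof.* By induction, the tag of $x_n$ is $s_n$, and
$$\hat s_n=\sum_j\mu_{nj}s_j,\qquad s_{n+1}=(1-\alpha_n)\hat s_n=\alpha_n.$$
The walk stops within $k+3$ moves with probability at least $1-\lambda_1\cdots\lambda_k$. Each move passes to a source at most twice. By (F), $\limsup_n\mu_{nj}\le\lambda_1\cdots\lambda_k$ for all $j$ and $k$. Thus $\mu_{nj}\to0$ for each $j$.

Let $\bar s=\limsup_ns_n\in[0,1]$. It follows that $\limsup_n\hat s_n\le\bar s$, so $\bar s\le\bar s/(1+\bar s)$. Hence $\bar s=0$, and $(C)$ holds. $\square$

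For prescribed parameters and regularly growing delays, $(C)$ becomes a series test.

**Corollary 3.6.** *Let $H_1\ne\{0\}$. In (1.3), replace the formula for $y_n$ by $y_n=P_C(I-\beta_nT)x_{n-d_n}$. Suppose that $\alpha_n$ is nonincreasing and tends to $0$. Suppose that the integers $d_n\in[0,n]$ are nondecreasing, that $n-d_n\to\infty$, and that*
$$1+d_n\le L(1+d_{n-d_n})$$
*for some constant $L$. Then $x_n\to q$ for all data satisfying (H) if and only if*
$$\sum_{n=0}^\infty\frac{\alpha_n}{1+d_n}=\infty.\tag{3.14}$$

*Proof.* The schedule is fair, its events of types $h$ and $w_k$ are matched, and
$$s_{n+1}=(1-\alpha_n)\big((1-\theta)s_n+\theta s_{n-d_n}\big).$$
By Theorem 3.3, it suffices to show that $s_n\to0$ is equivalent to (3.14).

Put $G_n=\sum_{j<n}\alpha_j/(1+d_j)$. The summands are nonincreasing, so $G_{n+1}-G_{n-d_n}\ge\alpha_n$. With $\kappa=1/(\theta(1-\alpha_0))$,
$$(1-\alpha_n)\big(1-\theta+\theta\exp(\kappa\alpha_n)\big)\ge(1-\alpha_n)\Big(1+\frac{\alpha_n}{1-\alpha_0}\Big)\ge1.$$
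Induction gives $s_n\ge\exp(-\kappa G_n)$. Hence $s_n\to0$ implies (3.14).

Conversely, define $n_0=0$ and $n_{i+1}=1+\max\{n:n-d_n\le n_i\}$. This sequence is strictly increasing. With $m=n_{i+1}-1$,
$$n_{i+1}-n_i\le1+d_m\le L(1+d_{m-d_m})\le L(1+d_{n_i}).$$
Therefore $G_{n_{i+1}}-G_{n_i}\le L\alpha_{n_i}$, and (3.14) implies $\sum_i\alpha_{n_i}=\infty$.

Let $m_i=\max\{s_j:n_i<j\le n_{i+1}\}$. For $n\ge n_{i+1}$ we have $n-d_n>n_i$. By induction, $s_j\le m_i$ for all $j>n_i$, and consequently $m_{i+1}\le(1-\alpha_{n_{i+2}})m_i$. Hence $m_i\to0$ and $s_n\to0$. $\square$

For instance, let $\alpha_n=(n+2)^{-\gamma}$ and $d_n=\lfloor n^{\tau}\rfloor$, where $\gamma>0$ and $0<\tau<1$. Then convergence for all data holds exactly when $\gamma+\tau\le1$. The delays $d_n=\lfloor n/2\rfloor$ are admissible with $\alpha_n=1/\log(n+3)$.

We now examine the matching conditions. The first cannot be dropped, even for delays of one round.

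**Example 3.7.** Let $C=K=H_1=H_2=\mathbb R$, $A=U=I$, $T=S=0$, $T_1=-I$, $T_k=I$ for $k\ge2$, and $f\equiv1$. Then $q=0$. In each round $n\ge1$ of (1.3), let the event $w_1$ use $h_{n-1}$ as its $h$-source, and let $z$ use $x_{n-1}$ as its $x$-source. With $\eta=\theta\lambda_1$,
$$x_{n+1}=\alpha_n+(1-\alpha_n)\big((1-\eta)x_{n-1}-\eta x_n\big).$$
Take $\alpha_n=1/(n+2)$ for odd $n$ and $\alpha_n=2^{-n-1}$ for even $n$. Condition $(C)$ holds by Lemma 2.3(2).

The numbers $t_n=1-(-1)^nx_n$ satisfy
$$t_{n+1}\le(1-\alpha_n)\big((1-\eta)t_{n-1}+\eta t_n\big)+2^{-n}.$$
For each $n_0\ge1$, induction gives $t_n\le Ms_n+\sum_{n_0\le j<n}2^{-j}$ with a constant $M$. Hence $\limsup_n t_n\le0$, and so $\liminf_n|x_n|\ge1$.

Condition $(M_2)$ excludes, for general $A$, a natural way of using a late reply, namely combining it with the current point:
$$h_n=P_C\big(y_n+rA^*(Ul_{n-d_n}-Ay_n)\big),\qquad 0\le d_n\le n.\tag{3.15}$$
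For this variant, the size of a constant delay does not matter, but a fluctuation of one round can destroy convergence.

**Theorem 3.8.** *Assume (H) and $(C_1)$, and let $\{x_n\}$ be generated by (1.3) with $h_n$ given by (3.15).*

(a) *If $d_n$ equals a constant $d$ for all large $n$, then $x_n\to q$.*

(b) *If $A^*A$ is a multiple of $I$, $U$ is strongly quasi-nonexpansive, and $\{d_n\}$ is bounded, then $x_n\to q$.*

(c) *Suppose that $A^*A$ is not a multiple of $I$. For any given admissible parameters, there are data satisfying (H) and delays $d_n\in\{0,1\}$ for which $\{x_n\}$ is unbounded. One can take $T=S=0$, $U=I$, and all $T_k$ linear, nonexpansive, and strongly quasi-nonexpansive.*

*Proof.* (a) We include in the energy the replies that are still in transit, as in the passivity approach to delayed control [22]. Below, $n$ is large, and $M\ge1$ denotes constants independent of $n$. We keep the notation $a_n,\gamma_n$ of Theorem 3.3 and put $v_n=Ul_n$, $e_n=P_KAy_n$, and $\bar\alpha_n=\max_{n-d\le j\le n}\alpha_j$.

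*Step 1. An energy inequality.*

Iterating (3.3) gives the estimate (compare [8, Theorem 3.1])
$$\|W_nh_n-q\|^2\le\|h_n-q\|^2-\omega_n,\qquad\omega_n=\sum_{k=1}^n\lambda_1\cdots\lambda_k(1-\lambda_k)\|T_kU_{n,k+1}h_n-h_n\|^2.$$
Define
$$\delta_n=\theta\big[c\|x_n-y_n\|^2+r(1-\rho)\|v_{n-d}-Ay_n\|^2+r\|Ay_n-e_n\|^2+rc\|e_n-l_n\|^2+\omega_n\big].$$
Apply (3.5) with $v=v_{n-d}$, (3.4) with $y'=y_n$, and Lemma 2.2(1). By convexity of the squared norm,
$$\|z_n-q\|^2+\theta r\|v_n-Aq\|^2\le a_n+\theta r\|v_{n-d}-Aq\|^2-\delta_n.\tag{3.16}$$
Put
$$E_n=\sum_{j=0}^d\delta_{n-j},\qquad V_n=a_n+\sum_{j=1}^d\Big[\theta r\|v_{n-j}-Aq\|^2+\Big(1-\frac j{d+1}\Big)\delta_{n-j}\Big].$$
Then (3.16) gives $\|z_n-q\|^2\le V_n$ and
$$V_{n+1}\le V_n-\frac{E_n}{d+1}+a_{n+1}-\|z_n-q\|^2.\tag{3.17}$$

*Step 2. The sequence $\{V_n\}$ is bounded.*

The norms of $x_n-y_n$, $y_n-h_n$, and $h_n-W_nh_n$ are at most $M\sqrt{\delta_n}$. Hence $\|x_n-z_n\|\le M\sqrt{\delta_n}$, and
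$$\|x_{n+1}-x_n\|\le2\alpha_n\|x_n-q\|+M\big(\alpha_n+\sqrt{\delta_n}\big).\tag{3.18}$$
When $\alpha_j\le1/4$, this gives $\|x_j-q\|\le2\|x_{j+1}-q\|+M(\alpha_j+\sqrt{\delta_j})$. Apply this inequality at most $d$ times and use $\|v_j-Aq\|\le\|A\|\,\|x_j-q\|$. We obtain
$$V_n\le M(a_n+E_n+\bar\alpha_n).\tag{3.19}$$

Let $c_1=(1-\alpha^2)/4$. Young's inequality gives $\|z_n-q\|^2\ge(1-c_1)a_n-M\delta_n$. Also, $\|f(x_n)-q\|^2\le2a_n+M$. Inequality (3.12) holds with $\sigma(n)=n$, so once $2\alpha_n\le c_1$,
$$a_{n+1}-\|z_n-q\|^2\le\alpha_n\big(-c_1a_n+M\delta_n+2\gamma_n^++M\alpha_n\big),$$
where $\gamma_n^+=\max\{\gamma_n,0\}$. Combine this with (3.17), (3.19), and $\alpha_n\to0$. For some $c_2\in(0,1)$ and all large $n$,
$$V_{n+1}\le(1-c_2\alpha_n)V_n-\frac{E_n}{2(d+1)}+\alpha_n\big(2\gamma_n^++M\bar\alpha_n\big).\tag{3.20}$$
Since $2\gamma_n^+\le M\sqrt{V_n}\le c_2V_n/2+M$, the sequence $\{V_n\}$ is bounded.

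*Step 3. The sequence $\{V_n\}$ tends to zero.*

Suppose that $E_n\to0$ and $z_n\rightharpoonup p$ along a subsequence. By (3.18) and the definition of $\delta_n$, the points $h_n$, $x_{n-j}$, and $y_{n-j}$ $(0\le j\le d)$ differ from $z_n$ by null sequences. Lemma 2.2(2) gives $p\in\mathrm{VI}(C,T)$.

The points $e_{n-d}$, $l_{n-d}$, and $Ul_{n-d}$ differ from $Ay_n$ by null sequences. Hence $Ap\in\mathrm{VI}(K,S)\cap F(U)$.

From $\omega_n\to0$ we get $T_kU_{n,k+1}h_n-h_n\to0$ for every $k$. By (2.3), also $U_{n,k+1}h_n-h_n\to0$. Thus $p\in F(T_k)$ for every $k$, and $p\in\Omega$.

The argument for (3.11) now shows that, for each $\varepsilon>0$, there is $L$ with $2\gamma_n^+\le\varepsilon+LE_n$ for all large $n$. So (3.20) gives, eventually,
$$V_{n+1}\le(1-c_2\alpha_n)V_n+2\varepsilon\alpha_n.$$
By $(C_1)$, $\limsup_nV_n\le2\varepsilon/c_2$. This proves (a).

(b) The schedule is fair and satisfies $(M_1)$ and $(M_2)$. The weights $\mu_{nj}$ are supported on $\{n-d_n,n\}$, and $\mu_{nn}\ge1-\theta\rho>0$. Apply Lemma 2.3(2) and Theorem 3.3.

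(c) We produce a parametric resonance by switching the delay periodically.

*Step 1. The data.*

By polarization, $\|Ax\|$ is not constant on the unit sphere of $H_1$. Hence there is a two-dimensional subspace $C$ such that, in a suitable orthonormal basis of $C$,
$$B:=\theta rP_CA^*A|_C=\operatorname{diag}(b_1,b_2),\qquad0\le b_1<b_2<1.$$
Let $J$ be the rotation of $C$ through $\pi/2$, and let $\varepsilon\in(0,1)$. Take $K=H_2$, $T=S=0$, $U=I$, $f=0$, $T_k=I$ for $k\ge2$, and
$$T_1=\Big(I-\frac{\varepsilon}{\theta\lambda_1}J\Big)^{-1}.$$
Since $x-T_1x$ is orthogonal to $T_1x$, the mapping $T_1$ is nonexpansive and satisfies (2.1) with $\nu=1$. Moreover, $\Omega=\{0\}$.

All $W_n$ equal $W=(1-\lambda_1)I+\lambda_1T_1$, and $\theta(W-I)=\varepsilon JT_1$. With $\Delta_n=x_{n+1}-x_n$ and $d_n\in\{0,1\}$, the scheme is
$$x_{n+1}=(1-\alpha_n)\big(x_n+\varepsilon JT_1x_n-d_nWB\Delta_{n-1}\big).\tag{3.21}$$

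Put $G=I+B$ and $g=\sqrt{(1+b_1)(1+b_2)}$. Choose $n_0$ such that $\alpha_n\le\varepsilon^2$ for $n\ge n_0$, and let $d_n=0$ for $n<n_0$. From $n_0$ on, repeat the following block: $\lfloor\pi/(2\varepsilon)\rfloor$ rounds with $d_n=0$, followed by $\lfloor\pi g/(2\varepsilon)\rfloor$ rounds with $d_n=1$.

*Step 2. The effect of one block.*

Consider a block that starts at $m$. Since $d_m=0$, all its iterates are linear functions of $x_m$, so we may assume $\|x_m\|=1$. The constants in $O(\cdot)$ below depend only on $\theta$, $\lambda_1$, and $B$.

By (3.21), $\|\Delta_n\|\le2\varepsilon\|x_n\|+d_nb_2\|\Delta_{n-1}\|$. Hence, within the block,
$$\|\Delta_n\|\le\frac{2\varepsilon}{1-b_2}\max_{m\le j\le n}\|x_j\|.$$
The block has $O(1/\varepsilon)$ rounds, so $x_n=O(1)$ and $\Delta_n=O(\varepsilon)$ throughout it. Since $T_1=I+O(\varepsilon)$ and $W=I+O(\varepsilon)$, equation (3.21) yields
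$$\Delta_n+d_nB\Delta_{n-1}=\varepsilon Jx_n+O(\varepsilon^2).$$

In the first part of the block, $x_{n+1}=(I+\varepsilon J)x_n+O(\varepsilon^2)$. In the second part, the points $\tilde x_n=G^{-1}(x_n+Bx_{n-1})$ satisfy
$$\tilde x_n=x_n+O(\varepsilon),\qquad\tilde x_{n+1}=(I+\varepsilon G^{-1}J)\tilde x_n+O(\varepsilon^2).$$
These are Euler schemes with local error $O(\varepsilon^2)$ on time intervals of bounded length. By the discrete Gronwall inequality, the block maps $x_m$ to
$$\exp\Big(\frac{\pi g}2G^{-1}J\Big)\exp\Big(\frac\pi2J\Big)x_m+O(\varepsilon).$$
Since $J^2=(gG^{-1}J)^2=-I$, the product of the two exponentials is
$$gG^{-1}J^2=-\operatorname{diag}(\kappa,\kappa^{-1}),\qquad\kappa=\sqrt{\frac{1+b_2}{1+b_1}}>1.$$

*Step 3. Divergence.*

Fix $\varepsilon$ sufficiently small. By Step 2, every block maps the cone $\{(\xi_1,\xi_2):|\xi_2|\le|\xi_1|\}$ into itself and multiplies $|\xi_1|$ on this cone by at least $(1+\kappa)/2$.

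Each round before $n_0$ applies a positive multiple of $(1-\theta\lambda_1)I+\theta\lambda_1T_1$. This operator is invertible because $\langle T_1x,x\rangle\ge0$. We can therefore choose $x_0$ so that $x_{n_0}=(1,0)$. The resulting sequence is unbounded. $\square$

**Remark 3.9.** (a) The weights in [2] satisfy $\prod_k\lambda_k=0$. Replacing each $T_k$ by $(I+T_k)/2$ ensures $(M_1)$ and does not change $\Omega$. After this replacement, Corollary 3.5 solves every problem covered by [2, Theorem 3.5] under every fair schedule whose events of type $h$ are matched. For this matching it is enough to keep each $y$ until its replies have been used.

(b) For example, round $n$ may evaluate only $y,l,h,w_{k(n)},w_1,z,x$ from the latest values, truncating when a required $w_{k+1}$ has not yet been computed. Here $\{k(n)\}$ is any sequence that takes each positive integer infinitely often. A round then needs two evaluations of the $T_k$ instead of $n$, at the cost of storing the latest $w_k$.

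(c) In the synchronous case, the passage to quasi-nonexpansive mappings and the removal of the conditions $\lambda_k\le\xi$ and $\beta_{n+1}-\beta_n\to0$ are within the reach of [5–8], and we claim no novelty for them. Inequality (3.11) plays the role of the subsequence argument used there. The contribution of this paper is strong convergence under unbounded delays with unchanged step sizes, the exact condition $(C)$, and Theorem 3.8. We prove no rate of convergence, and we do not treat the pseudomonotone operators of [9].
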